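# Sharp Observer Speed Requirements for Linear Quadratic Inverse Reinforcement Learning without Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an observer must be to learn a diagonal quadratic cost from one optimal trajectory of a known linear plant, when no probing signal is applied. The observers are differential equations of any order, started from arbitrary states, and their speed bounds the rate at which they forget those states. Each cost has a critical rate $\alpha$. Observers of speed $\mu<\alpha$ cannot learn it, and for $\mu>\alpha$ the best locally uniform convergence exponent is exactly $\mu-\alpha$. For almost every plant with $n$ states and $m\le n$ inputs, a single observer of finite speed learns almost every diagonal cost if and only if $m\ge2$ and $n\ge m+3$. Counterexamples show that persistent informativity and a stabilizing observer gain do not ensure convergence of the history stack observer.

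## I. Introduction

Inverse reinforcement learning (IRL), or inverse optimal control, seeks a cost for which the observed behavior of an agent is optimal [2], [3]. Self, Coleman, Bai, and Kamalapurkar [1] treat the linear quadratic case as state estimation, and design a memoryless observer (MLO) and a history stack observer (HSO). Their Theorem 2 asserts that the HSO converges for every stabilizing state observer gain if full rank stacks can be collected arbitrarily late, a condition called persistent informativity (PI). Town, Morrison, and Kamalapurkar [4] extend the HSO to problems with nonunique solutions. Their output feedback guarantee is approximate and assumes a uniform lower bound on the stored data matrices.

The simulations in [1] add a probing signal to the agent's input. An agent that is left alone comes to rest exponentially, so the data vanish together with the observer transient. The rate at which they vanish depends on the unknown cost. It is therefore unclear whether any observer with gains fixed in advance can succeed.

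Related methods use the minimum principle or the Euler–Lagrange equation [5], [6]. Jin et al. [7] give rank conditions and a lower bound on the number of samples, and Islam et al. [8] study which trajectories make such methods solvable. Estimators built on delays or prescribed filter initial conditions can converge under finite excitation [9], [10]. To the best of the author's knowledge, none of this work determines the observer speed that IRL requires.

This paper gives three results for known, controllable, observable plants with diagonal costs and no probing.

1. Theorems 1 and 2 give matching lower and upper bounds on the convergence exponent at a given observer speed. The lower bound also holds for every causal estimator that must tolerate measurement errors vanishing at that speed.
2. Theorem 3, the main result, shows that for $m\ge2$ and $n\ge m+3$, almost every plant has one observer that learns almost every cost, even though the closed-loop poles are unbounded over the costs. In all other dimensions, no plant has such an observer of finite speed.
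3. Section VII gives a counterexample to the PI assertion of [1, Theorem 2]. With equally spaced samples, the HSO fails on an open set of costs for every plant and almost every gain whose slowest pole is real and simple.

## II. Problem Formulation

The agent controls the plant
$$\dot x=Ax+Bu,\qquad y=Cx,$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrices are known, $(A,B)$ is controllable, $(A,C)$ is observable, and $\operatorname{rank}B=m$. The agent minimizes $\int_0^\infty(x^TQx+u^TRu)\,dt$, where $Q$ and $R$ are diagonal and positive definite, as in the simulations of [1].

A *cost* is the vector $\theta=(q_1,\dots,q_n,r_1,\dots,r_m)$ of diagonal entries, with the scale fixed by $r_1=1$. Differences of costs lie in $\mathcal T=\{\Delta\in\mathbb R^{n+m}:\Delta_{n+1}=0\}$, which has dimension $n+m-1$. "Almost every" refers to Lebesgue measure.

Let $S_\theta$ be the stabilizing solution of the algebraic Riccati equation (ARE), and let $K_\theta=R^{-1}B^TS_\theta$ and $A_\theta=A-BK_\theta$. By the implicit function theorem, these matrices are real analytic in $(A,B,\theta)$ wherever $(A,B)$ is stabilizable.

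The *decay rates* $0<a_1(\theta)\le\dots\le a_n(\theta)$ are the negated real parts of the eigenvalues of $A_\theta$. For $a\ge0$, $V_a(\theta)$ is the real spectral subspace of $A_\theta$ for the eigenvalues with real part at least $-a$.

A *demonstration* of $\theta$ is a signal $z=(x,u)$ with $x(t)=e^{A_\theta t}x_0$ and $u=-K_\theta x$. It is *informative* if $x_0,A_\theta x_0,\dots,A_\theta^{n-1}x_0$ span $\mathbb R^n$. The learner measures $w=(y,u)$ and runs an *observer*
$$\dot\xi=f(t,\xi,w),\qquad \hat\theta=h(t,\xi).\tag{1}$$
The state $\xi$ has any finite dimension, $f$ is continuous and locally Lipschitz in $\xi$, and $h$ is arbitrary. Solutions driven by demonstrations are assumed to exist for all $t\ge0$.

**Definition 1.** The observer *learns* $\theta$ if $\theta$ has informative demonstrations and, along each of them, $\hat\theta(t)\to\theta$ uniformly for $\xi(0)$ in bounded sets.

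**Definition 2.** The observer has *speed at most* $\mu>0$ if the following holds for every $\mu'>\mu$ and every solution $\xi(\cdot)$ driven by a demonstration. There are an inner product and constants $\delta,c,T>0$ such that
$$\big\langle\eta,\ f(t,\xi(t)+\eta,w(t)+v)-f(t,\xi(t),w(t))\big\rangle\ge-\ell(t)|\eta|^2-c|\eta||v|\tag{2}$$
for all $t\ge0$ and $|\eta|,|v|\le\delta$, where $\ell=c$ on $[0,T)$ and $\ell=\mu'$ on $[T,\infty)$.

*Remark 1.* The speed is at most $\mu$ if $f$ is Lipschitz in $(\xi,w)$, uniformly in $t$, with constant $\mu$ in $\xi$. The same holds if $f$ is linear and time invariant with all poles in $\operatorname{Re}s\ge-\mu$. The MLO has finite speed, because its weight update vanishes to second order at $(\hat x,u)=0$. Estimators with delays or resets are not of the form (1). They are covered by Theorem 1(i), and the HSO is treated directly in Section VII.

## III. Inverse Reinforcement Learning from Slow Modes

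Write $\partial=d/dt$ and $H(s)=[sI-A,\ -B]$. For weights $\vartheta\in\mathbb R^{n+m}$ with matrices $Q_\vartheta,R_\vartheta$, the costate equations $\dot p=-A^Tp-Q_\vartheta x$ and $B^Tp+R_\vartheta u=0$ read
$$\operatorname{diag}(\vartheta)z=H(-\partial)^Tp.\tag{3}$$
By controllability, $H(s)$ has full row rank for every $s\in\mathbb C$. Hence there is a unimodular polynomial matrix $[Y(s),P(s)]$ with $H[Y,P]=[I,0]$; see [11]. Applying the invertible operator $[Y(-\partial),P(-\partial)]^T$ shows that (3) is equivalent to
$$p=Y(-\partial)^T\operatorname{diag}(\vartheta)z,\qquad P(-\partial)^T\operatorname{diag}(\vartheta)z=0.\tag{4}$$
The second equation is the classical Euler–Lagrange equation, used for inverse optimal control in [6].

Let $P(s)=\sum_{j=0}^dP_js^j$ and $Z_\theta=[I,\ -K_\theta^T]^T$. Along a demonstration of $\theta$, the left side of the Euler–Lagrange equation equals $E_\theta(\vartheta)x(t)$, where
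$$E_\theta(\vartheta)=\sum_{j=0}^d(-1)^jP_j^T\operatorname{diag}(\vartheta)Z_\theta A_\theta^j\in\mathbb R^{m\times n}.$$
This matrix is linear in $\vartheta$.

**Lemma 1.** Let $\theta,\theta'$ be costs and let $V$ be $A_\theta$-invariant. Then $K_{\theta'}=K_\theta$ on $V$ if and only if $E_\theta(\theta')V=0$. In particular, $E_\theta(\theta)=0$.

*Proof.* Take any demonstration of $\theta$ with $x_0\in V$. If the gains agree on $V$, then $p=S_{\theta'}x$ satisfies (3) with $\vartheta=\theta'$, so $E_\theta(\theta')x_0=0$.

Conversely, if $E_\theta(\theta')V=0$, then (4) defines a decaying costate that satisfies (3). Thus $(x,p)$ lies in the stable subspace of the Hamiltonian system of $\theta'$, which is the graph of $S_{\theta'}$. It follows that $u=-K_{\theta'}x$. ∎

**Definition 3.** Let $\mathcal N_a(\theta)=\{\Delta\in\mathcal T:E_\theta(\Delta)V_a(\theta)=0\}$. The *critical rate* $\alpha(\theta)$ is the least $a$ for which $\mathcal N_a(\theta)=\{0\}$. It is $\infty$ if there is no such $a$.

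By Lemma 1, $\mathcal N_a(\theta)$ describes the changes of cost that preserve every mode with decay rate at most $a$. Counting equations gives
$$\dim\mathcal N_a(\theta)\ge n+m-1-m\dim V_a(\theta).\tag{5}$$

**Lemma 2.** Let $z$ be a demonstration of $\theta$ and let $a\ge0$. There is $c_0>0$ such that, for every sufficiently small $\Delta\in\mathcal N_a(\theta)$, the cost $\theta+\Delta$ has a demonstration $z^\Delta$ with
$$|z^\Delta(t)-z(t)|\le c_0|\Delta|e^{-at}\qquad(t\ge0).$$
If $z$ is informative, so is $z^\Delta$.

*Proof.* Let $\Gamma$ be a contour in $\operatorname{Re}s<-a$, symmetric about the real axis, that encloses all eigenvalues of $A_\theta$ in that half-plane. For small $\Delta$, put
$$\Pi_\Delta(t)=\frac1{2\pi i}\oint_\Gamma e^{st}(sI-A_{\theta+\Delta})^{-1}ds=e^{A_{\theta+\Delta}t}\Pi_\Delta(0).$$
Then $\Pi_\Delta(t)=O(e^{-at})$ and $\Pi_\Delta(t)-\Pi_0(t)=O(|\Delta|e^{-at})$.

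The vector $v=x_0-\Pi_0(0)x_0$ lies in $V_a(\theta)$, where the two gains agree by Lemma 1. Hence
$$x^\Delta(t)=e^{A_\theta t}v+\Pi_\Delta(t)x_0$$
is a closed-loop trajectory for $\theta+\Delta$. Its first term contributes the same state and input to both demonstrations, which proves the bound. Informativity is an open condition on $(\theta,x_0)$. ∎

## IV. A Lower Bound

Let $w^\Delta$ denote the measurements produced by $z^\Delta$.

**Theorem 1.** Let $z$ be a demonstration of $\theta$, let $\varepsilon,\mu>0$, and let $a,\rho\ge0$ satisfy $a+\rho>\mu$. Fix an observer of speed at most $\mu$ and a solution $\xi$ driven by $w$. There is $\kappa>0$ such that, for every $t\ge0$ and every $\Delta\in\mathcal N_a(\theta)$ with $|\Delta|\le\kappa e^{-\rho t}$:

(i) $|w^\Delta(\sigma)-w(\sigma)|\le\varepsilon e^{-\mu\sigma}$ for all $\sigma\in[0,t]$;

(ii) the observer driven by $w^\Delta$ has a solution $\xi^\Delta$ with $|\xi^\Delta(0)-\xi(0)|\le\varepsilon$ and $\xi^\Delta(t)=\xi(t)$.

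*Proof.* Put $v=w^\Delta-w$. For small $\kappa$, Lemma 2 gives a constant $c_1$ such that
$$|v(\sigma)|\le c_1\kappa e^{-(a+\rho)\sigma}\qquad(0\le\sigma\le t).$$
This proves (i).

For (ii), a standard backward Gronwall argument is used. Apply Definition 2 with $\mu<\mu'<a+\rho$, and take $c_1\kappa\le\delta$. Solve the observer driven by $w^\Delta$ backward from $\xi^\Delta(t)=\xi(t)$, and put $\eta=\xi^\Delta-\xi$. While $|\eta|\le\delta$, (2) gives $\frac{d}{ds}|\eta|^2\ge-2\ell|\eta|^2-2c|\eta||v|$. Therefore
$$|\eta(s)|\le c\int_s^te^{\int_s^\sigma\ell}\,|v(\sigma)|\,d\sigma\le\frac{c\,c_1e^{cT}}{a+\rho-\mu'}\,\kappa.$$
The right side does not depend on $t$. For small $\kappa$, it is less than $\delta$, so the solution extends to $s=0$. Reducing $\kappa$ further gives $|\eta(0)|\le\varepsilon$. ∎

**Corollary 1.** Let $\rho\ge0$ and $\rho>\mu-\alpha(\theta)$. For every observer of speed at most $\mu$, the worst error at time $t$ over any fixed neighborhood of $(\theta,x_0,\xi(0))$ is at least a positive constant times $e^{-\rho t}$. The same bound, over a neighborhood of $(\theta,x_0)$, holds for every causal estimator subject to measurement errors bounded by $\varepsilon e^{-\mu t}$.

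*Proof.* Choose $0\le a<\alpha(\theta)$ with $a+\rho>\mu$, and take $\Delta\in\mathcal N_a(\theta)$ with $|\Delta|=\kappa e^{-\rho t}$. By (ii), or by (i) in the second case, the agents $\theta$ and $\theta+\Delta$ can produce the same estimate at time $t$. One of the two errors is at least $|\Delta|/2$. ∎

*Remark 2.* If $\mu<\alpha(\theta)$, then $\rho=0$ is allowed and $\Delta$ can be fixed. No observer of speed at most $\mu$ then learns every cost near a given $\theta$ that has informative demonstrations. This is the sense in which $\theta$ cannot be learned, since an observer with constant output trivially converges for one cost.

## V. A Costate-Free Observer

The lower bound is attained by filtering the Euler–Lagrange equation. Filters of this kind are standard in adaptive observers [12].

### A. Observer Design

Given $\mu>0$, select $L$ so that all eigenvalues of $A-LC$ equal $-\mu$, and run
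$$\dot{\hat x}=A\hat x+Bu+L(y-C\hat x),\qquad(\partial+\mu)^{n+d}\zeta=(\hat x,u).\tag{6}$$
The state is $\xi=(\hat x,\zeta,\dots,\zeta^{(n+d-1)})$. All poles equal $-\mu$, so the speed is at most $\mu$. Let $\Psi$ be the matrix obtained by stacking
$$\Psi_i=\sum_{j=0}^d(-1)^jP_j^T\operatorname{diag}\big(\zeta^{(i+j)}\big),\qquad i=0,\dots,n-1.$$
The estimate is the minimizer of least norm in
$$\hat\theta\in\arg\min\{|\Psi\vartheta|:\vartheta\in\mathbb R^{n+m},\ \vartheta_{n+1}=1\}.\tag{7}$$

### B. Stability Analysis

**Theorem 2.** Let the demonstration of $\theta$ from $x_0$ be informative, and let $0<\rho<\mu-\alpha(\theta)$. Then (6)–(7) satisfies $|\hat\theta(t)-\theta|=O(e^{-\rho t})$ as $t\to\infty$. The bound is uniform over a neighborhood of $(\theta,x_0)$, over bounded sets of $\xi(0)$, and over measurement errors bounded by a fixed multiple of $e^{-\mu t}$.

*Proof.* Choose $\alpha(\theta)<a<\nu<\mu$ with $\nu-a\ge\rho$, so that neither $a$ nor $\nu$ is a decay rate. Let $x_s$ be the spectral projection of $x$ onto $V_\nu=V_\nu(\theta)$. Both $x-x_s$ and $x-\hat x$ are $O(e^{-\nu t})$, so the input of the $\zeta$ filter is $Z_\theta x_s+O(e^{-\nu t})$.

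The restriction of $A_\theta+\mu I$ to $V_\nu$ is invertible. Put
$$g(t)=\big((A_\theta+\mu I)|_{V_\nu}\big)^{-(n+d)}x_s(t).$$
Since $Z_\theta g$ solves the filter equation with input $Z_\theta x_s$,
$$\zeta^{(i)}=Z_\theta A_\theta^ig+O(e^{-\nu t})\qquad(0\le i<n+d).$$
With $\mathcal K(t)=[g(t),A_\theta g(t),\dots,A_\theta^{n-1}g(t)]$, it follows that
$$|\Psi(t)\vartheta|=\|E_\theta(\vartheta)\mathcal K(t)\|_F+O(e^{-\nu t})|\vartheta|.\tag{8}$$
In particular, $|\Psi(t)\theta|=O(e^{-\nu t})$.

Informativity implies that $\mathcal K(0)$ has range $V_\nu$. Every $v\in V_a(\theta)$ therefore satisfies
$$v=\mathcal K(t)\mathcal K(0)^+e^{-A_\theta t}v,\qquad |e^{-A_\theta t}v|=O(e^{at})|v|,$$
where $^+$ denotes the pseudoinverse. Since $\mathcal N_a(\theta)=\{0\}$, the map $\Delta\mapsto E_\theta(\Delta)|_{V_a(\theta)}$ is injective on $\mathcal T$. These facts and (8) give $c>0$ such that
$$|\Psi(t)\Delta|\ge ce^{-at}|\Delta|$$
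for all $\Delta\in\mathcal T$ and all large $t$. By (7), $|\Psi(\hat\theta-\theta)|\le2|\Psi\theta|$. Hence $|\hat\theta-\theta|=O(e^{-(\nu-a)t})$.

Under small changes of $(\theta,x_0)$, the spectral projections at $a$ and $\nu$ vary continuously, the rank of $\mathcal K(0)$ is constant, and injectivity persists. All constants are therefore uniform as stated. ∎

*Remark 3.* By Corollary 1 and Theorem 2, the supremum of the locally uniform convergence exponents at speed $\mu>\alpha(\theta)$ is exactly $\mu-\alpha(\theta)$. Solving the ARE with $\hat\theta$ recovers the value function and the policy at the same rate.

## VI. One Observer for Almost Every Cost

The designer must choose $\mu$ without knowing $\theta$. This section shows that, for a generic plant, exactly $m$ closed-loop poles can be made arbitrarily fast. The question is then whether the other $n-m$ modes determine the cost.

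### A. Fast and Slow Modes

The first lemma is a classical fact about cheap control [13]. A proof is included for completeness.

**Lemma 3.** Fix a cost $(q,r)$ and let $\theta_\epsilon=(q/\epsilon^2,r)$. As $\epsilon\downarrow0$, $\epsilon K_{\theta_\epsilon}$ converges to a matrix $K_0$ such that $K_0B$ has positive real eigenvalues. Consequently, $a_{n-m+1}(\theta_\epsilon)\to\infty$. For fixed $\mu$ and small $\epsilon$, $V_\mu(\theta_\epsilon)$ lies in a subspace that converges to $\ker K_0$.

*Proof.* The matrix $X=\epsilon^2S_{\theta_\epsilon}$ is the value matrix for $(Q,\epsilon^2R)$, so it decreases to a limit. With $J=\epsilon K_{\theta_\epsilon}$,
$$A^TX+XA+Q=J^TRJ,\qquad B^TX=\epsilon RJ.$$
Thus $J$ is bounded, $B^TX\to0$, and $(JB)^TR(JB)\to B^TQB\succ0$.

The matrix $R^{1/2}JBR^{-1/2}$ is symmetric and positive semidefinite. It therefore converges to $(R^{-1/2}B^TQBR^{-1/2})^{1/2}$. Since $(JB)^TRJ=B^T(A^TX+XA+Q)$ converges, $J$ has a limit $K_0$.

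Finally, $\epsilon A_{\theta_\epsilon}\to-BK_0$. This limit has $m$ negative eigenvalues on $\operatorname{im}B$ and vanishes on the complementary subspace $\ker K_0$. Continuity of eigenvalues and of separated spectral subspaces gives the remaining claims. ∎

The next bound is uniform over all costs, however the weights are scaled relative to each other.

**Lemma 4.** If every square submatrix of $B$ is nonsingular, there is $\beta=\beta(A,B)<\infty$ such that $a_{n-m}(\theta)<\beta$ for every cost $\theta$ (for $n>m$).

*Proof.* Let $G(s)=(sI-A)^{-1}B$, and let $\chi$ and $\chi_\theta$ be the characteristic polynomials of $A$ and $A_\theta$. Taking determinants in the return difference identity [2], [14] gives
$$\det R\ \chi_\theta(s)\chi_\theta(-s)=\chi(s)\chi(-s)\det\big(R+G(-s)^TQG(s)\big).$$
For each $m$-element set $I\subset\{1,\dots,n+m\}$, let $\pi_I(s)$ be $\chi(s)$ times the minor of $[G(s)^T,I_m]^T$ with rows $I$. By the Cauchy–Binet formula,
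$$\det R\ \chi_\theta(s)\chi_\theta(-s)=\sum_I\Big(\prod_{i\in I}\theta_i\Big)\pi_I(s)\pi_I(-s).\tag{9}$$

Each $\pi_I$ is a polynomial, because it is the determinant of $H(s)$ augmented by the rows $I$ of the identity. If $I$ contains $j\le m$ state indices, the minor is, up to sign, a $j\times j$ minor of $G(s)=B/s+O(s^{-2})$. The hypothesis on $B$ then gives $\deg\pi_I=n-j$.

Thus $\pi_I(s)\pi_I(-s)$ has degree $2(n-j)$, and its leading coefficient has sign $(-1)^{n-j}$. Leading terms of equal degree cannot cancel. Every polynomial in the convex hull of these products therefore has degree at least $2(n-m)$.

By Rouché's theorem, each polynomial in the hull has a neighborhood whose members have at least $2(n-m)$ zeros in a common disk. The hull is compact, so one disk $|s|<\beta$ works for all of it. By (9), $\chi_\theta$ has at least $n-m$ zeros in that disk. ∎

**Lemma 5.** Let $k\le n$ satisfy $km\ge n+m-1$. For almost every $(A,B,\theta)$, the eigenvalues of $A_\theta$ are distinct and $\alpha(\theta)\le a_k(\theta)$.

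*Proof.* *Step 1: reduction to one example.* Let $s_1,\dots,s_n$ be the eigenvalues of $A_\theta$, and let $\mathbf 1$ denote a vector of ones. Put $x_i=\operatorname{adj}(s_iI-A_\theta)\mathbf 1$ and $u_i=-K_\theta x_i$, so that $A_\theta x_i=s_ix_i$. For $\Delta\in\mathcal T$, define
$$M_i\Delta=\det(s_iI+A^T)R_\Delta u_i-B^T\operatorname{adj}(s_iI+A^T)Q_\Delta x_i.$$
If $E_\theta(\Delta)x_i=0$, then (3) and (4) give a vector $p$ with $Q_\Delta x_i=-(s_iI+A^T)p$ and $R_\Delta u_i=-B^Tp$. Hence $M_i\Delta=0$.

For an ordered $k$-tuple $\mathcal I$ of distinct indices, let $M_{\mathcal I}$ stack the blocks $M_i$, $i\in\mathcal I$. If every $M_{\mathcal I}$ has full column rank, then choosing the $k$ slowest eigenvalues gives $\alpha(\theta)\le a_k(\theta)$.

Suppose that all the $M_{\mathcal I}$ have full column rank at one point $(A,B,\theta)$ with $(A,B)$ stabilizable. Choose a real $(n+m-1)\times km$ matrix $U$ such that
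$$\Lambda=\prod_{\mathcal I}\det(UM_{\mathcal I})$$
is nonzero there. The function $\Lambda$ is a symmetric polynomial in $s_1,\dots,s_n$ with analytic coefficients, so it is analytic in $(A,B,\theta)$.

The stabilizable pairs form an open set. This set is connected, because subtracting increasing multiples of $I$ from $A$ moves any such pair into the convex set $A+A^T\prec0$. Hence $\Lambda\ne0$ almost everywhere. The same argument applies to the discriminant of $\chi_\theta$. It remains to find one suitable point with distinct eigenvalues.

*Step 2: a limit.* Take $A=-\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with distinct $\gamma_l>0$, a matrix $B$ with nonzero rows $b_l^T$, $R=I$, and $Q=\epsilon I$. Then
$$S_\theta=\epsilon\operatorname{diag}\Big(\frac1{2\gamma_l}\Big)+O(\epsilon^2),\qquad s_i=-\gamma_i-\frac{\epsilon|b_i|^2}{2\gamma_i}+O(\epsilon^2).$$
The vector $x_i$ tends to a nonzero multiple of the $i$th coordinate vector. After rescaling each pair $(x_i,u_i)$, it can therefore be assumed that $u_i\to b_i$.

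For small $\epsilon>0$, $x_i=(s_iI-A)^{-1}Bu_i$, and $M_i\Delta$ is a nonzero multiple of
$$R_\Delta u_i+\sum_{l=1}^n\Delta_l\frac{b_lb_l^Tu_i}{\gamma_l^2-s_i^2}.$$
For each $l\in\mathcal I$, multiply column $l$ by $\gamma_l^2-s_l^2$, which is nonzero and tends to zero. The rescaled matrix converges to the matrix with blocks
$$R_\Delta b_i+\Delta_i|b_i|^2b_i+\sum_{l\le n,\ l\notin\mathcal I}\Delta_l\frac{b_lb_l^Tb_i}{\gamma_l^2-\gamma_i^2},\qquad i\in\mathcal I.\tag{10}$$

*Step 3: the rank of the limit.* Fix $\mathcal I$ and set $b_i=\mathbf 1$ for $i\in\mathcal I$. The columns of (10) belonging to $R_\Delta$ and to $\Delta_i$, $i\in\mathcal I$, are independent. Indeed, the first diagonal entry of $R_\Delta$ is zero, so $R_\Delta\mathbf 1+m\Delta_i\mathbf 1=0$ forces $\Delta_i=0$ and then $R_\Delta=0$.

Each remaining column has the form $\big(bb^Tb_i/(\gamma^2-\gamma_i^2)\big)_{i\in\mathcal I}$, with its own free parameters $(\gamma,b)$. Such vectors span $\mathbb R^{km}$. To see this, let $(v_i)_{i\in\mathcal I}$ be orthogonal to all of them. The poles in $\gamma^2$ are distinct, so $(v_i^Tb)(b^Tb_i)=0$ for all $b$, and thus $v_i=0$.

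Since $n+m-1\le km$, the remaining columns can be chosen one at a time to give full column rank. Thus, for each $\mathcal I$, some maximal minor of (10) is a nonzero rational function of $(\gamma,B)$. Choose $(\gamma,B)$ where these finitely many functions are all nonzero, and then take $\epsilon$ small. ∎

### B. The Dichotomy

**Theorem 3.**

(a) Let $m\ge2$ and $n\ge m+3$. For almost every $(A,B)$ there is $\beta<\infty$ such that, for every $C$ with $(A,C)$ observable and every $\mu>\beta$, the observer (6)–(7) learns almost every cost, with error $O(e^{-(\mu-\beta)t})$.

(b) Let $m=1$ or $n\le m+2$. For every plant satisfying the assumptions of Section II, no observer of finite speed learns almost every cost.

*Proof.* The identity
$$m(n-m)-(n+m-1)=(m-1)(n-m-2)-1$$
shows that $m(n-m)\ge n+m-1$ holds exactly in case (a).

(a) Apply Lemma 5 with $k=n-m$, Fubini's theorem, and Lemma 4. For almost every $(A,B)$, almost every cost satisfies $\alpha(\theta)\le a_{n-m}(\theta)<\beta$ and has distinct closed-loop eigenvalues. Such a cost has informative demonstrations, and Theorem 2 applies with $\rho=\mu-\beta$.

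(b) Let the observer have speed at most $\mu$. By Lemma 3, there is a cost $\theta_0$ with $a_{n-m+1}(\theta_0)>\mu$. Choose $a$ strictly between these numbers and different from every decay rate of $\theta_0$. On a neighborhood $\Omega$ of $\theta_0$, $V_a(\theta)$ depends smoothly on $\theta$ and has constant dimension at most $n-m$. By (5), $\mathcal N_a(\theta)\ne\{0\}$ throughout $\Omega$.

Let $\Phi(\theta)$ be the graph of $K_\theta|_{V_a(\theta)}$, regarded as a point of a Grassmannian. By Lemma 1 and constancy of the dimension, the fiber of $\Phi$ through $\theta$ is $\Omega\cap(\theta+\mathcal N_a(\theta))$. In particular, $d\Phi$ is nowhere injective.

Suppose that $\theta\in\Omega$ is learned. Apply Theorem 1(ii) to an informative demonstration, with $\rho=0$ and $\varepsilon=1$. For every small nonzero $\Delta\in\mathcal N_a(\theta)$, the demonstration $z^\Delta$ is informative. At each time $t$, some initial state within distance one of $\xi(0)$ makes $z^\Delta$ produce the estimate $\hat\theta(t)$, which tends to $\theta$. Hence $\theta+\Delta$ is not learned. The learned costs in any one fiber are therefore isolated from each other, and so are countable.

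On the open set where $d\Phi$ has maximal rank, the constant rank theorem gives local coordinates in which the fibers are parallel slices of positive dimension. By Fubini's theorem, a set of full measure meets some slice in an uncountable set. The learned costs therefore do not have full measure. ∎

*Remark 4.* The smallest dimensions in case (a) are $(n,m)=(5,2)$. The plants simulated in [1] have dimensions $(2,1)$ and $(4,2)$, and both fall under case (b). Using Theorem 1(i) in place of (ii), part (b) also holds for every causal estimator required to converge under measurement errors bounded by $\varepsilon e^{-\mu t}$.

*Remark 5.* Part (a) depends on the diagonal structure. Suppose that $Q$ may be any positive definite matrix, and let $\mu<a<a_n$. By controllability, the proper invariant subspace $V_a$ does not contain $\operatorname{im}B$, so some $\omega\perp V_a$ has $B^T\omega\ne0$. For small $h\neq0$, $S+h\omega\omega^T$ is the stabilizing ARE solution for a nearby $Q$. Its gain differs from $K$ but agrees with $K$ on $V_a$, which is all that the proofs of Lemma 2 and Theorem 1 require. By Lemma 3, no observer of finite speed learns even the gain, and hence an equivalent cost in the sense of [4], for all such costs.

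## VII. Counterexamples for the History Stack Observer

The HSO of [1] uses a state observer with error dynamics $\dot{\tilde x}=F\tilde x$, where $\tilde x=x-\hat x$ and $F=A-K_3C$. For weights $W=(S,Q,R)$, with $S$ symmetric and $r_1$ fixed, each stored sample supplies the residuals
$$2\hat x^TS(A\hat x+Bu)+\hat x^TQ\hat x+u^TRu,\qquad 2(B^TS\hat x+Ru).\tag{11}$$
While stack $j$ is in use, the update is $\dot{\hat W}=K_4(t)(W_j-\hat W)$. Here $W_j=(S_j,Q_j,R_j)$ minimizes the sum of the squared residuals over the stack. The gain $K_4$ is symmetric, bounded, and uniformly positive definite. The true weights are denoted by $W^*$, and all measurements in this section are exact.

### A. A Scalar System

Take $\dot x=u$, $y=x$, $R=1$, and $Q=k^2$, so that $S=k$ and $u=-kx$. Let $K_3=\mu\in(0,k)$, $K_4=I$, $x(0)=1$, and $\hat x(0)=0$. Then $\hat x=e^{-kt}-e^{-\mu t}$.

The regressor rows for $(S,Q)$ are $(2\hat xu,\hat x^2)$ and $(2\hat x,0)$. Their determinant is $-2\hat x^3\ne0$ for all $t>0$, so the signal is PI.

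Consider any stack management rule under which the oldest sample time tends to infinity. Since $u/\hat x\to0$, comparison with $(S,Q)=(0,0)$ gives
$$4\sum(S_j\hat x+u)^2\le\sum(u^4+4u^2)=o\Big(\sum\hat x^2\Big),$$
where the sums run over the stack. Hence $S_j\to0$. The weight $Q_j$ is a weighted average of the numbers $-(2S_j\hat xu+u^2)/\hat x^2$, so $Q_j\to0$ as well.

The HSO thus converges to $(0,0)$, whereas the true weights are $(k,k^2)$. This contradicts the PI assertion of [1, Theorem 2]. The proof there needs the regressor error to vanish after multiplication by the pseudoinverse of the stack, and PI does not bound that pseudoinverse.

### B. Arbitrary Plants

Let stack $j$ consist of samples at the times $T_j+i\tau$, $0\le i<N$, where $\tau>0$, $N\ge2n$, and $T_j\to\infty$. The stacks are used on consecutive intervals of equal length. If $W_j$ is not unique, any minimizer may be used.

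**Theorem 4.** Suppose that $F$ has a simple real eigenvalue $-\mu<0$ with eigenvector $\varphi$, and that all its other eigenvalues have real part less than $-\mu$. Suppose also that $\mu$ is not a decay rate of $\theta$, and that
$$V_\mu(\theta)\cap\operatorname{im}B=\{0\},\qquad\varphi\notin V_\mu(\theta),\qquad K_\theta\varphi\ne0.\tag{12}$$
Then, for every $x_0$ and every $\tilde x(0)$ with a nonzero spectral component along $\varphi$, $B^TS_j\varphi\to0$ and $\hat W$ does not converge to $W^*$. For every plant and almost every such gain $K_3$, these conditions on $\theta$ hold on a nonempty open set of costs.

*Proof.* Scale $\varphi$ so that $\tilde x(t)=e^{-\mu t}\varphi+o(e^{-\mu t})$. By (12), there are $g,\omega\perp V_\mu(\theta)$ with $B^Tg=-B^TS_\theta\varphi$ and $\omega^T\varphi=1$. The symmetric matrix
$$X=g\omega^T+\omega g^T-(g^T\varphi)\omega\omega^T$$
vanishes on $V_\mu(\theta)$ and satisfies $B^T(S_\theta+X)\varphi=0$. In particular, $Xx(t)=o(e^{-\mu t})$.

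By the ARE, the residuals (11) at $(S_\theta+X,Q,R)$ are
$$\tilde x^TK_\theta^TRK_\theta\tilde x+2\hat x^TX(A\hat x+Bu),\qquad 2B^TXx-2B^T(S_\theta+X)\tilde x.$$
Both are $o(e^{-\mu t})$. By minimality, every residual of $W_j$ on stack $j$ is $o(e^{-\mu T_j})$.

Let $\psi(\lambda)=\sum_{i=0}^{2n-1}\psi_i\lambda^i$ be the characteristic polynomial of $\operatorname{diag}(e^{\tau A_\theta},e^{\tau F})$ divided by $\lambda-e^{-\mu\tau}$. All other eigenvalues have a different modulus, so $\psi(e^{-\mu\tau})\ne0$. Combining the second residuals in (11) with the coefficients $\psi_i$ removes every mode except that of $\varphi$:
$$\sum_{i=0}^{2n-1}\psi_i\,(B^TS_j\hat x+R_ju)(T_j+i\tau)=-\psi(e^{-\mu\tau})e^{-\mu T_j}B^TS_j\varphi.$$
Hence $B^TS_j\varphi\to0$. If $\hat W\to W^*$, integrating the update over each interval of use gives $W_j\to W^*$. Then $RK_\theta\varphi=B^TS_\theta\varphi=0$, which contradicts (12).

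For the last claim, observability gives $C\varphi\ne0$. Any pair $(\mu',\varphi')$ near $(\mu,\varphi)$ is obtained from the gain
$$K_3+(F+\mu'I)\varphi'(C\varphi')^T/|C\varphi'|^2.$$
Thus $K_3\mapsto(\mu,\operatorname{span}\varphi)$ is a submersion, and preimages of null sets are null.

Fix a family $\theta_\epsilon$ and its limit $K_0$ as in Lemma 3. For almost every gain, $K_0\varphi\ne0$ and $\mu$ is not a decay rate of any $\theta_{1/l}$, $l\in\mathbb N$. Since $\ker K_0\cap\operatorname{im}B=\{0\}$, Lemma 3 gives (12) at $\theta_{1/l}$ for large $l$. The conditions are open in $\theta$. ∎

*Remark 6.* In the two-state example of [1], the closed-loop poles are approximately $-3.52\pm1.34i$ and the observer poles are $-2$ and $-4$. Thus $V_2=\{0\}$, $\varphi=(1,6)^T$, and $K_\theta\varphi\approx37.3$. Theorem 4 applies to that example with five equally spaced samples once the probing signal is removed. The simulations reported in [1] use probing and are not contradicted.

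## VIII. Conclusion

Without probing, the best locally uniform convergence exponent of an IRL observer is its speed minus the critical rate of the diagonal cost. For a generic plant, $n-m$ modes stay slow for every diagonal cost. They determine almost every such cost exactly when $m\ge2$ and $n\ge m+3$, and only in those dimensions can one observer of finite speed learn almost every cost. The HSO can fail in every dimension, while a filtered Euler–Lagrange observer attains the optimal exponent.

The results cover exact and exponentially vanishing measurement errors. Persistent noise, subexponential convergence at $\mu=\alpha(\theta)$, and the exceptional costs in Theorem 3(a) are not addressed.
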